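# No-Regret Learning with Sample Path Constraints: A One-Switch Criterion for Two Constraints and Undecidability for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker plays a finite repeated game against Nature and must keep $d$ average penalties below given thresholds. We ask in which games she can also match the best feasible mixed action in hindsight, assuming that the constraints are strictly feasible against every mixed action of Nature. For $d=1$, results of Mannor, Tsitsiklis and Yu show that she can do so exactly when the reward-in-hindsight is convex. For $d=2$, we prove that she can do so exactly when she can withstand an opponent who changes his mixed action once. This condition is decidable for games with rational entries. For every $d\ge3$, we prove that the question is undecidable. In particular, no computable bound on the number of changes gives a valid test.

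## 1. Introduction

Consider a decision maker (P1) who repeatedly plays a matrix game against an arbitrary opponent (P2). Hannan (1957) showed that, in the long run, she can earn as much as the best fixed action would have earned against the observed play. This holds in every finite game.

Mannor, Tsitsiklis and Yu (2009) found that it can fail once P1 must also satisfy constraints on her average penalties. In their counterexample, P2 plays one action for a while and then moves to another, and P1 cannot be ready for the move without violating the constraint beforehand. They showed that the convex hull of the reward-in-hindsight can always be attained. With a single constraint, no continuous target that exceeds it anywhere can be attained. Their argument does not extend to two constraints, and they left that case open, together with questions of computational complexity.

We address the basic question behind these results: *in which constrained games is no-regret learning possible?* For finite games with $d$ strictly feasible inequality constraints, we obtain the following answers.

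- If $d\le2$, a single change of mixed action by P2 is the only obstruction (Theorem 3). The resulting criterion is decidable for rational data.
- If $d\ge3$, no algorithm decides whether no-regret learning is possible (Theorem 7). From any integer polynomial we construct a game with three constraints in which no-regret learning is possible exactly when the polynomial has no zero in the nonnegative integers.

The games in the second result have no states, their matrices are known, and all actions are observed. Their action sets are finite but grow with the polynomial.

The threshold has an intuitive explanation. With two constraints, a history in which the first is scarce can be combined with a history in which the second is scarce. In the right proportions, the combination is balanced and can be forgotten. With three constraints, P2 can make each one scarce in turn without ever passing through a balanced history. The lengths of the successive phases can then carry out a computation.

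Section 2 gives the model and an equivalent deterministic game, and discusses earlier work. Section 3 treats two constraints. Section 4 encodes Diophantine equations in a control problem, and Section 5 embeds that problem in a game with three constraints. Section 6 lists open questions.

## 2. Problem definition

A constrained game consists of finite action sets $A$ and $B$, rewards $R(a,b)\in\mathbb R$, and penalties $C(a,b)\in\mathbb R^d$. At each stage, P1 and P2 choose $a_t\in A$ and $b_t\in B$ simultaneously, possibly at random, knowing all earlier actions. After $t$ stages, let $\hat r_t$ be the average reward, $\hat c_t$ the average penalty, and $\hat q_t$ the empirical distribution of P2's actions. Thresholds can be subtracted from $C$, so we take them to be zero.

We write $\Delta(\cdot)$ for a probability simplex, $e_i$ for a unit vector, and $|\cdot|$ for the $\ell_1$ norm. Vector inequalities are componentwise.

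### 2.1 Reward-in-hindsight

Extend $R$ and $C$ bilinearly to $p\in\Delta(A)$ and $Q\in\mathbb R^B_+$. The *reward-in-hindsight* is the positively homogeneous function
$$r^*(Q)=\max\{R(p,Q):\ p\in\Delta(A),\ C(p,Q)\le0\}.\tag{2.1}$$

**Assumption 1** *For every $q\in\Delta(B)$, some $p\in\Delta(A)$ makes all components of $C(p,q)$ strictly negative.*

By compactness, the margin in Assumption 1 is uniform. An action that is optimal for $q$ therefore becomes feasible for $q'$ after mixing in an $O(|q-q'|)$ share of a strictly feasible action. Hence $r^*$ is Lipschitz.

**Definition 1** *The function $r^*$ is* attainable *if P1 has a strategy such that, against every strategy of P2, almost surely*
$$\liminf_{t\to\infty}\big(\hat r_t-r^*(\hat q_t)\big)\ge0\qquad\text{and}\qquad\limsup_{t\to\infty}\hat c_t\le0 .$$

### 2.2 The announced game

In round $n$ of the *announced game*, P2 names a *request* $z_n\in\mathbb R^B_+$, and P1 then chooses an *answer* $p_n\in\Delta(A)$. A request stands for a long phase of stationary play. The *position* is
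$$(Q,r,c)=\sum_n\big(z_n,\ R(p_n,z_n),\ C(p_n,z_n)\big),$$
summed over the rounds played so far. It is *safe* if $r\ge r^*(Q)$ and $c\le0$.

**Proposition 2** *Under Assumption 1, the following are equivalent.*

*(i) $r^*$ is attainable.*

*(ii) For every $m$, P1 can keep the position safe throughout $m$ rounds of the announced game.*

*(iii) P1 can keep the position safe forever.*

*When they hold, some strategy has expected regret and expected constraint violation $O(t^{-1/2})$.*

**Proof** Clearly (iii) implies (ii). To derive (i) from (iii), we use the response-based method of Bernstein and Shimkin (2015). Put $M(p,q)=(q,R(p,q),C(p,q))$. P1 plays mixed actions $p_s$ in the repeated game, and simulates an announced game with requests $q'_s$ and safe answers $p'_s$. Let
$$\xi_t=\sum_{s\le t}\big(M(p'_s,q'_s)-M(p_s,b_s)\big).$$
She takes $(p_{t+1},q'_{t+1})$ to be a saddle point of $\xi_t\cdot M(p,q)$, with $p$ maximizing. Then, for every $b$,
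$$\xi_t\cdot M(p'_{t+1},q'_{t+1})\le\xi_t\cdot M(p_{t+1},b).$$
Thus $\|\xi_t\|_2^2=O(t)$. The vectors $M(a_s,b_s)-M(p_s,b_s)$ are bounded martingale differences. Since the simulated position is safe and $r^*$ is Lipschitz, we obtain (i) and the rate.

Now suppose that (iii) fails. Strategies in the announced game form a compact product of simplices, and safety after a given finite sequence of requests is a closed condition. So there are a finite, prefix-closed set $\mathcal S$ of sequences and an $\epsilon>0$ with the following property: every strategy violates some safety inequality by at least $\epsilon$ after some sequence in $\mathcal S$. In particular, (ii) fails.

Fix a strategy of P1 in the repeated game and a history of length $t_0$. P2 implements a sequence in $\mathcal S$ by making $\lfloor N|z_i|\rfloor$ independent draws from $z_i/|z_i|$, for each $i$ in turn. The expected average mixed action of P1 in phase $i$ depends only on $z_1,\dots,z_i$. These averages therefore define a strategy on $\mathcal S$.

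For some sequence, the expected cumulative regret or some expected cumulative penalty is then at least $\epsilon N-O(t_0+\sqrt N)$. For large $N$, this quantity is always $O(N)$, so it exceeds $\epsilon N/4$ with probability bounded below by a positive constant independent of the history. P2 repeats this construction forever. By the conditional Borel–Cantelli lemma, it succeeds infinitely often almost surely, and (i) fails. ■

For fixed $m$ and rational data, the statement that P1 can stay safe for $m$ rounds is a first-order sentence over the reals. It is therefore decidable (Tarski, 1951).

### 2.3 Related works

The closest work is Mannor, Tsitsiklis and Yu (2009). Under Assumption 1, their Theorems 5 and 8 imply that for $d=1$, the function $r^*$ is attainable if and only if it is convex. Bernstein and Shimkin (2015) attain the convex hull without calibration. Mannor, Perchet and Stoltz (2014) construct attainable relaxations for vector rewards in unknown games, and AmaniHamedani and Walton (2026) study the best constant target for convex objectives. Other work weakens the benchmark by requiring feasibility on windows (Liakopoulos et al., 2019) or by seeking a fraction of the optimum (Castiglioni et al., 2022). These results do not determine when $r^*$ itself is attainable.

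Attaining $r^*$ is an approachability problem (Blackwell, 1956) whose target is generally nonconvex. Hou (1971) and Spinat (2002) characterize approachable closed sets by the existence of a subset satisfying Blackwell's condition, which does not give a decision procedure. For convex targets, Mannor and Tsitsiklis (2009) prove NP-hardness.

Learnability is known to be undecidable for certain infinite function classes (Ben-David et al., 2019; Caro, 2021). Velner (2015) proves undecidability for games on graphs with Boolean combinations of upper and lower mean-payoff objectives. Andrade, Frongillo and Piliouras (2022) prove it for reachability under replicator dynamics. Our result concerns the existence of a no-regret strategy in a single finite matrix game. It uses the standard representation of polynomial values by products of triangular matrices; see, for example, Bell et al. (2008).

## 3. With Two Constraints, One Switch Decides

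Call $p\in\Delta(A)$ *prepared* for $Q\in\mathbb R^B_+$ if, for every $z\in\mathbb R^B_+$, there is a $p'\in\Delta(A)$ with
$$R(p,Q)+R(p',z)\ge r^*(Q+z),\qquad C(p,Q)+C(p',z)\le0.\tag{3.2}$$
Taking $z=0$ shows that such a $p$ is optimal in (2.1). It is also prepared for every positive multiple of $Q$. P1 can stay safe for two rounds exactly when every $q\in\Delta(B)$ has a prepared action.

**Theorem 3** *Let $d\le2$ and let Assumption 1 hold. Then $r^*$ is attainable if and only if every $q\in\Delta(B)$ has a prepared action. In particular, attainability is decidable for such games with rational entries.*

**Proof** Necessity follows from Proposition 2. For sufficiency, we may take $d=2$, repeating a constraint if needed.

Let $r_j$ be the value of (2.1) when only constraint $j$ is imposed, and let $X_j=\{Q:r^*(Q)=r_j(Q)\}$. Define the set of *neutral* vectors
$$\mathcal N=\{Q:\ r^*(Q+z)\le r^*(Q)+r^*(z)\ \text{ for all }z\ge0\}.$$
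The sets $X_1$, $X_2$ and $\mathcal N$ are closed and invariant under positive scaling. We will use the fact that a constraint that is slack at an optimum of a linear program can be dropped without changing the value.

*Step 1: vectors that are not neutral are of two kinds.* Suppose that $Q\notin X_1\cup X_2$. A prepared $p$ then has $C(p,Q)=0$. The action $p'$ in (3.2) is thus feasible for $z$, so $Q\in\mathcal N$.

Next we claim that
$$r^*(Q+z)\le r^*(Q)+r^*(z)\qquad\text{whenever }Q,z\in X_j.\tag{3.3}$$
If a prepared action for $Q$ makes constraint $j$ tight, then (3.2) gives $C_j(p',z)\le0$. Hence $R(p',z)\le r_j(z)=r^*(z)$, and (3.3) follows. The same argument applies with $Q$ and $z$ exchanged. In the remaining case, constraint $j$ is slack at both optima. Then $r^*$ agrees at $Q$ and at $z$ with the unconstrained optimum, which is subadditive and at least $r^*$. This proves (3.3).

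It follows that $X_1\cap X_2\subseteq\mathcal N$, because every $z$ lies in $X_1$, $X_2$ or $\mathcal N$. The complement of $\mathcal N$ is therefore the disjoint union of the sets $O_j=X_j\setminus\mathcal N$. Each is relatively open, since $O_j$ is the complement of $\mathcal N\cup X_{3-j}$. Consequently,
$$\text{every segment from }O_1\text{ to }O_2\text{ meets }\mathcal N.\tag{3.4}$$

*Step 2: vectors of one kind can be added.* We show by induction on $n$ that
$$r^*\Big(\sum_{i\le n}Q_i\Big)\le\sum_{i\le n}r^*(Q_i)\qquad\text{if }Q_1,\dots,Q_n\in O_j\cup\mathcal N.\tag{3.5}$$
A neutral term can be split off by definition, so assume that all terms lie in $O_j$. If $Q_1+Q_2\in O_j\cup\mathcal N$, merge these two terms and use (3.3).

Otherwise, (3.4) gives $s,s'\in(0,1)$ such that $Y=Q_1+sQ_2$ and $Y'=s'Q_1+Q_2$ are neutral. Put $\alpha=(1-s')/(1-ss')$ and $\alpha'=(1-s)/(1-ss')$. Then $Q_1+Q_2=\alpha Y+\alpha'Y'$, and (3.3) gives
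$$\alpha r^*(Y)+\alpha'r^*(Y')\le r^*(Q_1)+r^*(Q_2).$$
Splitting off $\alpha Y$ and $\alpha'Y'$ completes the induction.

*Step 3: the strategy.* P1 maintains the position as a finite sum of safe positions, called *lots*. A *closed* lot has a neutral vector $Q$. An *open* lot has the form $(Q,R(p,Q),C(p,Q))$ with $p$ prepared for $Q$. The vectors of all open lots lie in the same $O_j$. By (3.5), any such sum is safe.

Consider a new request $z$. If $z$ is neutral, P1 answers with a prepared action and records a closed lot. If there are no open lots, or if $z$ is of their kind, she answers with a prepared action and records an open lot.

Otherwise she picks an open lot, with vector $Q$. By (3.4), there are $s,s'\in(0,1]$ with $\max(s,s')=1$ and $sQ+s'z\in\mathcal N$. By (3.2), she can answer the portion $s'z$ so that, together with the fraction $s$ of the lot, it forms a safe closed lot. She then repeats the procedure with the remainder $(1-s')z$.

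Each repetition exhausts the request or an open lot, so the procedure ends. Her answer to $z$ is the weighted average of her answers to its portions. She stays safe forever, and Proposition 2 applies. ■

**Remark 4** *For $d=2$, the criterion is weaker than convexity. Let $A=\{0,1\}$, $B=\{1,2\}$, $R(a,b)=a$, and $C_j(a,b)=a-(1+1_{\{b=j\}})/3$. Then $r^*(q)=(1+\min_jq_j)/3$ is not convex. But $r^*(Q)$ grows at a rate between $1/3$ and $2/3$ along any request, and P1 stays safe by following it exactly.*

## 4. A Control Problem That Encodes Diophantine Equations

From now on,
$$\lambda=100,\qquad\theta=10^{-6},$$
and indices in $\{1,2,3\}$ are read modulo 3. Constants in $O(\cdot)$ are absolute. In particular, they do not depend on the polynomial being encoded.

### 4.1 The control problem

Let $B$ be a disjoint union of nonempty finite sets $B_1,B_2,B_3$ and $\{*\}$. We call its elements *columns*. Let $\Phi^0,T^+,T^-$ be functions on $\mathbb R^B$, each a maximum of finitely many rational linear forms with coefficients in $[-12,12]$. Assume that $T^\pm$ do not depend on the coordinates in $B_2\cup B_3$. Put
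$$\Phi=\Phi^0+T^++T^-,\qquad T=T^+-T^-,$$
and fix $\tau\in(0,1]$.

Given $k$, real numbers $\ell,g$, and $x\in\mathbb R^B$, a controller chooses $q_n\in\Delta(B_{k+n})$ for $n\ge0$. Starting from $x_0=x$ and $\ell_0=\ell$, the state evolves by
$$x_{n+1}=x_n+\ell_nq_n,\qquad\ell_{n+1}=\lambda\ell_n+\tau\big(T(x_{n+1})-T(x_n)\big)+g1_{\{n=0\}}.\tag{4.6}$$
The value is
$$V_k(\ell,g,x)=\sup\sum_{n\ge0}\theta^n\big(\Phi(x_{n+1})-\Phi(x_n)-10\ell_n\big).\tag{4.7}$$
With $T_1=T$ and $T_2=T_3=0$, we also define
$$W_k(\ell,s,x)=\Phi(x)+V_k\big(\ell,\,s+\tau T_k(x),\,x\big).$$

**Lemma 5**

*(a) $V_k$ is $100$-Lipschitz, $V_k(0,0,x)=0$, and $V_k(0,g,x)=\theta V_{k+1}(g,0,x)$.*

*(b) $W_k$ is convex and positively homogeneous. The supremum in (4.7) is unchanged if every $q_n$ must be a unit vector.*

*(c) For $b\in B_k$ and $0\le t\le\ell$, we have $W_k(\ell-t,s+\lambda t,x+te_b)\le W_k(\ell,s,x)+10t$.*

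**Proof** The functions $T$ and $\Phi$ are $24$-Lipschitz and $36$-Lipschitz. Under fixed controls, a perturbation of size $\epsilon$ in $(\ell,g,x)$ changes $(\ell_n,x_n)$ by at most $(2\lambda)^n\epsilon$. It therefore changes the sum in (4.7), or any truncation of it, by at most $82\epsilon/(1-2\lambda\theta)$. The two identities in (a) follow directly from (4.6).

Separating the first step, and writing $x'=x+\ell q$, gives
$$W_k(\ell,s,x)=\max_{q\in\Delta(B_k)}\Big\{(1-\theta)\Phi(x')-10\ell+\theta W_{k+1}\big(\lambda\ell+s+\tau T_k(x'),\,-\tau T_{k+1}(x'),\,x'\big)\Big\}.\tag{4.8}$$
The truncated problems satisfy the same recursion, starting from $W=\Phi$, and their values converge to $W_k$. All of them are positively homogeneous.

Suppose that a truncated $W_{k+1}$ is convex. It is then a supremum of linear forms whose first two coefficients lie in $[-100,100]$. Substituting one of these forms into the braces gives a linear function plus $(1-\theta)\Phi(x')+\alpha T(x')$, with $|\alpha|\le100\theta$. The latter is a nonnegative combination of $\Phi^0,T^+,T^-$. So the expression in braces is convex in $(\ell,s,x')$.

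Induction and passage to the limit show that $W_k$ is convex and that the maximum in (4.8) is attained at a unit vector. Iterating this choice proves (b), because $\theta^nV_{k+n}(\ell_n,0,x_n)\to0$.

For (c), the displacement leaves $\lambda\ell+s$ unchanged and can only shrink the set of points $x'$ available in (4.8). ■

### 4.2 The encoding

In the construction below, $T$ stores data in small perturbations of the lengths $\ell_n$, and $\Phi$ makes it unprofitable to depart from a given program. Let $x^*=e_*/\lambda$.

**Proposition 6** *Let $1/\tau$ be a positive integer. From an integer polynomial $\mathcal P$ one can compute $B,\Phi^0,T^\pm$ as above such that $T(x^*)=0$ and*
$$W_1(1,\lambda,x^*)\le1/\lambda\iff\mathcal P\text{ has no zero in the nonnegative integers.}$$

**Proof** *The program.* Let $Y=(Y_0,Y_1,\dots)$ list the values of all monomials of degree at most $2\deg\mathcal P$, ordered by degree. At the origin, $Y=(1,0,\dots,0)$. The value $1-\mathcal P^2$ is a linear form in $Y$, and at integer points it is positive exactly at the zeros of $\mathcal P$.

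Increasing one variable by 1 multiplies $Y$ by a unitriangular integer matrix. This matrix is a product of operations $Y_j\leftarrow Y_j\pm Y_l$ with $j\ne l$. Each such operation consists of $2\lambda^2/\tau$ repetitions of a *write*,
$$Y_j\leftarrow Y_j\pm\frac{\tau}{2\lambda^2}Y_l.\tag{4.9}$$

For each variable, form a *block* of instructions consisting of the writes that increase it, with a *blank* instruction before, between and after them. Add an *opening* block and a *test* block, each consisting of one blank. Give every instruction three columns of its own, one in each of $B_1,B_2,B_3$, in that order. Let $c(b)$ be the first column of the instruction containing $b$.

A *last* column is the final column of a block. A *branch* column is the first column of a block other than the opening. The legal transitions $b\to b'$ are:

- from $*$ to the first column of the opening;
- from a column to the next one in its block;
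- from any last column to any branch column.

If $b$ is not last, write $b^+$ for its unique successor.

*The function $T$.* Define linear forms
$$Y_j(x)=\lambda x_*1_{\{j=0\}}+\sum_c\big(\lambda^{-2}x_{c^{+++}}-\lambda x_c\big),$$
where $c$ ranges over the first columns of the writes into $Y_j$. Each column occurs in at most one term of these forms. For the first column $c$ of the write (4.9), set $d_c=\pm Y_l/(2\lambda)$. For all other $c\in B_1\cup\{*\}$, set $d_c=0$. The coefficients of $d_c$ lie in $[-1/2,1/2]$. Let
$$T^\pm(x)=\frac1\lambda\max_{c\in B_1\cup\{*\}}\Big(x_c\pm\tfrac12d_c(x)\Big).$$

*The function $\Phi^0$.* For $b\ne*$, put
$$G_b(x)=\sum_{b'\to b}x_{b'}+10x_b-\frac{10}{\lambda}x_{b^+}1_{\{b\text{ is a branch column}\}}.$$
Put $G^+_b=G_{b^+}$ if $b$ is not last, and $G^+_b(x)=\sum_{b'\text{ last}}x_{b'}$ if it is. In both cases, $G_b^+$ has nonnegative coefficients, and its coefficient on $x_b$ is 1.

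Let $\pi(x)$ be the linear form in $Y(x)$ that represents $1-\mathcal P^2$, scaled by a positive rational so that its coefficients in $x$ lie in $[-1,1]$. Put $\hat G_b=G_b+\pi$ for the last column of the test, and $\hat G_b=G_b$ otherwise. Let
$$\Phi^0(x)=\max_{b\ne*}\Big\{\frac{\hat G_b(x)-\theta G^+_b(x)}{1-\theta}-\frac2\lambda x_{c(b)}\Big\}.$$
In the form indexed by $b$, the coefficient on $x_b$ lies in $[9,11]$, and all other coefficients lie in $[-2,2]$.

*Evaluating a sequence.* Start (4.6) from $(1,\lambda,x^*)$ with $k=1$, and take arbitrary controls $q_n=e_{b_n}$. Set $b_{-1}=*$ and $\ell_{-1}=1/\lambda$. Then
$$\lambda/2\le\ell_n/\ell_{n-1}\le3\lambda,\qquad\sum_{m<n}\ell_m\le\ell_n/25.\tag{4.10}$$
By (4.10) and the coefficient bounds, the maximum in $\Phi^0(x_{n+1})$ is attained at $b_n$. Likewise, both maxima in $T^\pm(x_{n+1})$ are attained at $c_n$, the most recent column in $B_1\cup\{*\}$. So at $x_{n+1}$ we have $T=d_{c_n}/\lambda$ and $T^++T^-=2x_{c_n}/\lambda$. The same reasoning gives $T(x^*)=0$.

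Since $\hat G_{b_n}(x_{n+1})=\hat G_{b_n}(x_n)+10\ell_n$ and $G_*^+(x^*)=1/\lambda$, summation by parts gives
$$\Phi(x^*)+\sum_n\theta^n\big(\Phi(x_{n+1})-\Phi(x_n)-10\ell_n\big)=\frac1\lambda+\sum_n\theta^nJ_n,\tag{4.11}$$
where
$$J_n=\big(\hat G_{b_n}-G^+_{b_{n-1}}\big)(x_n)+\frac{2(1-\theta)}\lambda\big((x_n)_{c_n}-(x_n)_{c(b_n)}\big).$$
The second term may be evaluated at $x_n$ because it vanishes when $b_n\in B_1$, and otherwise step $n$ leaves the two coordinates unchanged.

*Legal steps.* Suppose that all transitions so far are legal. A write beginning at step $n$, with first column $c$, follows a blank. It changes $T$ from $0$ to $d_c/\lambda$, so
$$\lambda^{-2}\ell_{n+3}-\lambda\ell_n=\tau d_c/\lambda.$$
Once $c^{+++}$ has been played, $Y(x)$ has therefore undergone exactly the operation (4.9). Thus $Y(x)$ follows the program.

Playing a branch column $b$ leaves $T=0$ unchanged, so the next length is exactly $\lambda$ times as large. Hence $x_b=x_{b^+}/\lambda$ whenever a block has just ended. Also $c_n=c(b_n)$. It follows that $J_n=0$, except at the last column of a test, where $J_n=\pi(x_n)$.

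*The first illegal step.* Suppose that $b_{n-1}\to b_n$ is the first illegal transition. The coefficient of $\hat G_{b_n}$ on $b_{n-1}$ is at most 0; here we use that $\pi$ involves no column of $B_2$. All its coefficients are at most 10. By (4.10),
$$\hat G_{b_n}(x_n)\le0.4\,\ell_{n-1},\qquad G^+_{b_{n-1}}(x_n)\ge\ell_{n-1}.$$
The second term of $J_n$ is at most $0.03\,\ell_{n-1}$, so $J_n\le-\ell_{n-1}/2$. Every later term satisfies $|J_m|\le22\ell_{m-1}\le22(3\lambda)^{m-n}\ell_{n-1}$. Therefore $\sum_{m\ge n}\theta^mJ_m<0$.

If $\mathcal P$ has no zero, all terms before the first illegal step are nonpositive, so (4.11) is at most $1/\lambda$ for every sequence. If $\mathcal P$ has a zero, the controller can increase the variables to that zero and then repeat the test forever. This makes (4.11) exceed $1/\lambda$. Lemma 5(b) completes the proof. ■

## 5. With Three Constraints, Attainability Is Undecidable

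**Theorem 7** *From an integer polynomial $\mathcal P$ one can compute a finite constrained game with $d=3$ and rational entries, satisfying Assumption 1, in which $r^*$ is attainable if and only if $\mathcal P$ has no zero in the nonnegative integers. Hence, for every fixed $d\ge3$, attainability of $r^*$ is undecidable.*

The last sentence follows from the unsolvability of Hilbert's tenth problem (Matiyasevich, 1993), since constraints can be repeated. Sections 5.1–5.4 prove the first sentence.

It may help to think of three resources, with cumulative supplies $H_1,H_2,H_3$. A unit of reward uses a unit of each, and the reward-in-hindsight will be $\min_jH_j$. When resource $k$ is scarcest, P2 can play a column of $B_k$ until resource $k+1$ is equally scarce. The lengths of these phases will follow (4.6), and (4.7) will measure the extra reserve that P1 needs to survive them.

### 5.1 The game

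We use three absolute rational constants, chosen in this order: a small $\eta>0$, a large $K$, and a $\tau$ with $1/\tau$ an integer and $3\tau(K+2)\le\eta$. The constants in $O(\cdot)$ do not depend on these choices. Take $B,\Phi,T$ from Proposition 6, and let $B$ be the action set of P2.

Columns in $B_k$ have *type* $k$, and $*$ has type 1. Put $\delta=1/(4\lambda)$. To a column $b$ of type $k$, assign vectors $v^b,\mu^b\in\mathbb R^3$, listed in the coordinate order $(k-1,k,k+1)$, and numbers $\kappa_b,\gamma_b$:

| | $v^b$ | $\mu^b$ | $\kappa_b$ | $\gamma_b$ |
|---|---|---|---|---|
| $b\in B_k$ | $(\lambda,0,-1)$ | $(\theta,4\theta,1)$ | $1+5\theta+\delta$ | $2\mu^b\cdot v^b+10\eta$ |
| $b=*$ | $(\lambda,0,1)$ | $(\theta,4\theta+\delta,1)$ | $1+5\theta$ | $2\mu^b\cdot v^b+\eta/\lambda$ |

Write $\mu^k$ for the common vector $\mu^b$ of the columns in $B_k$. The number $\sigma=\kappa_b+|\mu^b|=2+10\theta+\delta$ is the same for all columns.

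For $Q\in\mathbb R_+^B$, let $x(Q)$ be $Q$ with its $*$ coordinate divided by $\lambda$. With $x=x(Q)$, define
$$H_j(Q)=\sum_bQ_bv^b_j+\frac{\eta\Phi(x)-2\theta\tau T(x)}\sigma+\tau T(x)1_{\{j=3\}},$$
$$f=\min_jH_j,\qquad h_j=H_j+K(H_j-f).$$
By the choice of $\tau$, each function
$$H_j+\sum_i\alpha_i(H_j-H_i),\qquad\alpha\ge0,\quad|\alpha|\le K,\tag{5.12}$$
is a linear function plus a nonnegative combination of $\Phi^0,T^+,T^-$. In particular, $H_j$ and $h_j$ are maxima of finitely many rational linear forms, and are subadditive.

Only columns of type 1 change $T$, and $\mu^1_3=\theta$. So if $Q$ increases by $te_b$, where $b$ has type $k$, then
$$\delta H_k+2\mu^k\cdot H-\eta\Phi\quad\text{increases by exactly }2t\,\mu^b\cdot v^b.\tag{5.13}$$

Let $\mathcal A$ be the set of quadruples $(\rho,y^1,y^2,y^3)$ of vectors in $[-K,K]^B$ such that
$$y^j\cdot Q\le h_j(Q)\qquad\text{for all }j\text{ and all }Q\ge0,\tag{5.14}$$
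$$\kappa_b\rho_b+\sum_j\mu^b_jy^j_b\le\gamma_b\qquad\text{for all }b.\tag{5.15}$$
Condition (5.14) says that $y^j$ lies below a convex combination of the forms defining $h_j$. Thus $\mathcal A$ is a computable rational polytope.

The actions of P1 are the vertices of $\mathcal A$, together with its point $\rho\equiv-K$, $y^j\equiv1-K$. Against $b$, an action earns reward $\rho_b$ and incurs penalties $\rho_b-y^j_b$. The added action has all penalties equal to $-1$, so Assumption 1 holds. Mixed actions produce exactly the points of $\mathcal A$.

We describe a position by $(Q,r,y)$, where $y_j=r-c_j$. The constraints then read $y_j\ge r$. By (5.14), $r^*\le\min_jh_j=f$.

### 5.2 The answers available to P1

Call $B_1,B_2,B_3,\{*\}$ the four *classes*. The *main class* of a request $z$ is a class of largest mass. The *impurity* $\iota(z)$ is the mass outside it. Because (5.15) uses different prices in different classes, P1 can profit from any impurity.

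**Lemma 8** *Let $L\ge1$, and let $K$ be at least a sufficiently large absolute multiple of $L$. Let $b_0$ lie in the main class of a request $z$. Suppose that $r'\in\mathbb R$ and $y'\in\mathbb R^3$ satisfy $|r'|+|y'|\le L|z|$ and*
$$y'_j\le H_j(z)+L\big(H_j(z)-f(z)\big)\quad\text{for all }j,\tag{5.16}$$
$$\kappa_{b_0}r'+\mu^{b_0}\cdot y'\le\gamma\cdot z+L\,\iota(z).\tag{5.17}$$
*Then some answer to $z$ increases $(r,y)$ by exactly $(r',y')$.*

**Proof** Normalize $|z|=1$ and write $\iota=\iota(z)$. Replace $\Phi^0,T^+,T^-$ by forms that attain their maxima at $x(z)$. This turns $H_j$ into a linear form $H'_j$, with $H'_j\cdot z=H_j(z)$ and entries $v^b_j+O(\eta)$. By (5.12), any vector below $H'_j+\sum_i\alpha_i(H'_j-H'_i)$, with $\alpha\ge0$ and $|\alpha|\le K$, satisfies (5.14).

Let $i$ minimize $H_i(z)$. By (5.16), we can subtract a nonnegative constant from all entries of $H'_j+L(H'_j-H'_i)$ to obtain $y^j$ with $y^j\cdot z=y'_j$. Its entries are $O(L)$. The largest reward that (5.15) now allows is
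$$\bar r=\sum_b\frac{z_b}{\kappa_b}\Big(\gamma_b-\sum_j\mu^b_jy^j_b\Big).$$
By (5.17), $\bar r\ge r'-O(L)\iota$. We will make up this deficit by moving purchases of one resource to the columns where it is cheap.

Let $j$ maximize $H_j(z)$, and let $I$ be the set of columns of type $j+1$. Put
$$\omega=H'_j-\tfrac13(H'_1+H'_2+H'_3),\qquad\phi_b=\mu^b_j/\kappa_b.$$
Then $\omega\cdot z\ge0$, and:

- on $I$, we have $\omega_b\in[\lambda/2,\lambda]$ and $\phi_b\in[0,\theta]$;
- outside $I$, we have $\omega_b\in[-\lambda/2,-\lambda/4]$ and $\phi_b\in[3\theta,1]$.

In particular, $I$ has mass at least $1/5$. We claim that there is a vector $\zeta$ with entries $O(1)$ such that
$$\zeta\cdot z=0,\qquad\zeta\le\alpha\omega\ \text{ for some }\alpha\in[0,1],\qquad-\sum_bz_b\phi_b\zeta_b\ge\epsilon_0\iota,$$
where $\epsilon_0>0$ is absolute. Let $\epsilon$ be the mass outside $I$.

If $\epsilon\ge\theta/2$, take $\zeta=\omega-(\omega\cdot z/\epsilon)1_{B\setminus I}$. This vector is positive on $I$ and negative elsewhere, and $\sum_{b\in I}z_b\zeta_b\ge\lambda/10$. Hence $-\sum_bz_b\phi_b\zeta_b\ge2\theta\lambda/10$.

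If $\epsilon<\theta/2$, take $\zeta_b=\phi\cdot z-\phi_b$. Since $\phi\cdot z\le3\theta/2$, we have $\zeta_b\le3\theta/2$ on $I$ and $\zeta_b\le-3\theta/2$ elsewhere. So $\zeta\le(3\theta/\lambda)\omega$. The quantity $-\sum_bz_b\phi_b\zeta_b$ is the variance of $\phi$ under $z$. The main class has mass at least $1/4$ and lies in $I$. Its value of $\phi$ differs from that of every other class by at least an absolute constant; for $B_1$ and $\{*\}$, this is because their values of $\kappa_b$ differ. The variance is therefore at least $\epsilon_0\iota$, which proves the claim.

Add a suitable $O(L)$ multiple of $\zeta$ to $y^j$. This preserves $y^j\cdot z$ and (5.14), and makes $\bar r\ge r'$. Finally, choose $\rho$ to give equality in (5.15), and subtract $\bar r-r'$ from all its entries. All entries are $O(L)$, so the resulting point belongs to $\mathcal A$. ■

As a first application, take $r'=y'_1=y'_2=y'_3=f(z)$. If $z$ is supported on one $B_k$, then $f(z)=(-1+O(\eta))|z|$. If it is supported on $*$, then $f(z)=O(\eta)|z|$. In both cases $\sigma f(z)\le\gamma\cdot z$ for small $\eta$. Both sides are Lipschitz, so (5.17) holds for every $z$ with an absolute $L$. We conclude that
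$$r^*=f.$$

### 5.3 If the polynomial has a zero, P2 wins

Take a sequence $b_0,b_1,\dots$ for which (4.11) exceeds $1/\lambda$, with lengths $\ell_n$ and states $x_n$. P2 makes the requests
$$e_*,\quad\ell_0e_{b_0},\quad\ell_1e_{b_1},\quad\dots$$
Let $w_j=H_j-f$. After $e_*$, we have $(w_3,w_1,w_2)=(\lambda,0,1)$. By induction and (4.6), the request $\ell_ne_{b_n}$, which has type $k=n+1$, begins with $w_k=0$ and $w_{k+1}=\ell_n$. It ends with $w_k=w_{k+1}=0$ and $w_{k-1}=\ell_{n+1}$.

Suppose that P1 stays safe. Define her wealth at the prices of type $k$ by
$$D^k=\sigma(r-f)+\sum_j\mu^k_j\,(y_j-r-2w_j).$$
When $w_k=0$, we have $\sigma f+2\mu^k\cdot w=\delta H_k+2\mu^k\cdot H$. By (5.13) and (5.15), the request $\ell_ne_{b_n}$ therefore increases $D^k$ by at most
$$-\eta\big(\Phi(x_{n+1})-\Phi(x_n)-10\ell_n\big).$$
The same calculation applies to $e_*$, using $\mu^*\ge\mu^1$ and $y_j\ge r$. It shows that $D^1\le\eta(1/\lambda-\Phi(x^*))$ after that request.

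Now $\theta\mu^{k+1}\le\mu^k$, with equality in coordinate $k-1$. At the end of the request $\ell_ne_{b_n}$, this is the only coordinate in which $w$ is nonzero. Safety then gives
$$-2\theta\ell_{n+1}\le\theta D^{k+1}\le D^k.$$
Combining these inequalities, for every $n\ge1$,
$$-2\theta^n\ell_n\le\eta\Big[\frac1\lambda-\Phi(x^*)-\sum_{m<n}\theta^m\big(\Phi(x_{m+1})-\Phi(x_m)-10\ell_m\big)\Big].$$
The left side tends to zero by (4.10), while the right side has a negative limit. So P1 cannot stay safe, and $r^*$ is not attainable by Proposition 2.

### 5.4 If the polynomial has no zero, P1 wins

Now $W_1(1,\lambda,x^*)\le1/\lambda$. P1 must handle arbitrary requests, including those that mix classes, end a phase early, or prolong it. We first define the reserve that she aims to hold.

For $U\in\mathbb R^3$, let $F=\min_jU_j$ and $w_j=U_j-F$. *Sector $k$* is the set where $w_k=0$. On this sector, define
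$$E(U,x)=w+\frac{\min(w_{k-1},w_{k+1})}{2\lambda}\,(e_{k-1}-\theta e_{k+1})+\eta\,V_k(w_{k+1},w_{k-1},x)\,\frac{w}{\mu^k\cdot w},\tag{5.18}$$
with $E=0$ when $w=0$. The middle term costs nothing at the prices $\mu^k$. Its purpose is to protect P1 against an early change of phase.

By Lemma 5(a), the formulas for sectors $k$ and $k+1$ agree where $w_k=w_{k+1}=0$. The same lemma gives $V_k=O(|w|)$, while $w/(\mu^k\cdot w)$ is bounded and has derivative $O(1/|w|)$. So the last term of (5.18) is $O(\eta)$-Lipschitz, and its $j$th coordinate is $O(\eta)w_j$. For small $\eta$, the function $E$ is thus nonnegative and $O(1)$-Lipschitz. It is unchanged when the same number is added to all coordinates of $U$.

**Lemma 9** *Suppose that $W_1(1,\lambda,x^*)\le1/\lambda$. Fix $o\in\mathbb R^3$, $Q\ge0$ and $b\in B$. Along the path $U=o+H(Q+te_b)$, $x=x(Q+te_b)$, $t\ge0$, we have*
$$\frac{d}{dt}\big[\kappa_bF+\mu^b\cdot(U+E)\big]\le\gamma_b\quad\text{for almost every }t.$$
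*Moreover, $E_i$ is nonincreasing along the path, where $i$ minimizes $v^b_i$.*

**Proof** We have $dU/dt=v^b+O(\eta)$, and the coordinates of $v^b$ differ by at least 1. So the path meets the sector boundaries only finitely often. Let $k$ be the type of $b$. The expression to be differentiated equals
$$(\kappa_b-|\mu^b|)F+2\mu^b\cdot U+\mu^b\cdot(E-w),\tag{5.19}$$
where $\kappa_b-|\mu^b|$ is $\delta$ for $b\ne*$ and $-\delta$ for $b=*$.

*Sector $k$.* Here (5.19) equals $\delta U_k+2\mu^k\cdot U+\eta V_k$, also for $b=*$. By (5.13), its derivative is $2\mu^b\cdot v^b$ plus $\eta$ times the derivative of
$$\Phi+V_k=W_k\big(w_{k+1},\,w_{k-1}-\tau T_k(x),\,x\big).$$
If $b\ne*$, the argument of $W_k$ moves with velocity $(-1,\lambda,e_b)$, and Lemma 5(c) bounds this derivative by 10. If $b=*$, the velocity is $(1,\lambda,x^*)$. Since $W_1$ is subadditive by Lemma 5(b), the derivative is then at most $W_1(1,\lambda,x^*)\le1/\lambda$. Both cases give the bound $\gamma_b$.

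In the other two sectors, we bound the derivative of (5.19) minus $2\mu^b\cdot v^b$.

*Sector $k+1$.* The first term contributes $-\delta+O(\eta)$. The minimum in (5.18) grows at rate at most $\lambda+1+O(\eta)$. The total is at most
$$-\delta+\frac{\lambda+1}{2\lambda}(4\theta+\delta)+O(\eta)<0.$$

*Sector $k-1$.* The first term contributes at most $\delta\lambda+O(\eta)$. Both $w_k$ and $w_{k+1}$ decrease at rate at least $\lambda-1-O(\eta)$. The total is at most
$$\frac14-\frac{\lambda-1}{2\lambda}(1-\theta)+O(\eta)<0.$$

For the last assertion, $E_i=0$ in sector $i$. In the other sectors, $dw_i/dt\le-1+O(\eta)$, so $dE_i/dt\le-1+(\lambda+1)/(2\lambda)+O(\eta)<0$. ■

*The strategy.* P1 keeps a vector $\tilde Q$ with $0\le\tilde Q\le Q$, an offset $o\in\mathbb R^3$, and a surplus $S\in\mathbb R^3$. All three are initially zero. Put $U=o+H(\tilde Q)$ and $E=E(U,x(\tilde Q))$. For $u\in\mathbb R^3$ with positive and negative parts $u^\pm$, let
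$$\chi(u)=|u^+|-|u^-|/\theta.$$
This function is concave and positively homogeneous, hence superadditive. P1 maintains
$$o\ge H(Q-\tilde Q),\quad r=\min_jU_j,\quad y=U+S,\quad S\ge0,\quad\chi(S-E)\ge0.\tag{5.20}$$
The last condition lets her fall short of one reserve if she holds enough of another. Subadditivity gives $U\ge H(Q)$, so (5.20) implies safety.

Given a request $z$, with $\iota=\iota(z)$, we update $(\tilde Q,o,S)$ as below. The equalities in (5.20) then prescribe increments $(r',y')$, and we check that Lemma 8 supplies them. Let $N$ be a large absolute constant.

*Case 1: $\iota\ge|z|/(10\lambda)$.* Let $j$ maximize $H_j(z)$. Add $H(z)$ to $o$, and add $N(H_j(z)-f(z))$ to $S_j$. The reserve $E$ changes by $O(H_j(z)-f(z))$, so (5.20) is preserved for large $N$. The increments are $O(|z|)$ and satisfy (5.16). They also satisfy (5.17) with an absolute $L$, because $|z|=O(\iota)$.

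*Case 2: $\iota<|z|/(10\lambda)$.* Let $z^0$ be the restriction of $z$ to its main class, and let $b$ be a column of that class. Let $i$ and $j$ be the indices of the smallest and largest coordinates of $v^b$. Let $F^0,U^0,E^0$ be the increments of $F,U,E$ that would result from adding $z^0$ to $\tilde Q$. Applying Lemma 9 to the columns of $z^0$ in turn gives
$$\kappa_bF^0+\mu^b\cdot(U^0+E^0)\le\gamma\cdot z^0,\qquad E^0_i\le0.\tag{5.21}$$

Adding $E^0$ to $S$ might make some coordinates negative. Let $\alpha=(S+E^0)^-$ be this shortfall, and put $u=S-E$. Since $S\ge0$ and $E+E^0\ge0$, we have $\alpha\le(E^0)^-$ and $\alpha\le u^-$. Since $\chi(u)\ge0$, we can choose $\beta$ with $0\le\beta\le u^+$ and $|\beta|=|\alpha|/\theta$. Then
$$\chi(u+\alpha-\beta)=\chi(u),\qquad\mu^b\cdot(\alpha-\beta)\le|\alpha|-\theta|\beta|=0.\tag{5.22}$$
P1 adds $z$ to $\tilde Q$, and adds $E^0+\alpha-\beta+N\iota e_j$ to $S$.

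The new surplus is nonnegative. Indeed, $\alpha$ covers the shortfall, and $\beta$ is taken only from coordinates with $u_l>0$, where $S_l+E^0_l-\beta_l\ge E_l+E^0_l\ge0$. The actual increments of $F,U,E$ differ from $F^0,U^0,E^0$ by $O(\iota)$. So the new value of $S-E$ is
$$u+\alpha-\beta+N\iota e_j+O(\iota).$$
By (5.22) and superadditivity, (5.20) is preserved for large $N$.

It remains to check the hypotheses of Lemma 8. All increments are $O(|z|)$, and (5.17) follows from (5.21) and (5.22). For (5.16), the increment of $U$ is at most $H(z)$ by subadditivity. The increment of $S_i$ is at most $E^0_i+\alpha_i\le0$. For $l\ne i$, the increment of $S_l$ is $O(|z|)$, while the bound on $\iota$ gives
$$H_l(z)-f(z)\ge H_l(z)-H_i(z)\ge|z|/2.$$
So (5.16) holds with an absolute $L$.

In every application of Lemma 8, the constant $L$ was independent of $K$, $\tau$ and $\mathcal P$. The constants can therefore be fixed in the stated order. P1 stays safe forever, and $r^*$ is attainable by Proposition 2. This completes the proof of Theorem 7. ■

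### 5.5 Consequences

**Corollary 10** *Consider games with $d=3$ and rational entries that satisfy Assumption 1.*

*(a) Non-attainability of $r^*$ is complete for the recursively enumerable sets.*

*(b) For every computable function $m(\cdot)$ of the game, there is a game $\mathcal G$ in which P1 can stay safe for $m(\mathcal G)$ rounds although $r^*$ is not attainable.*

*(c) There is a game in which attainability of $r^*$ is provably equivalent to the consistency of ZFC.*

**Proof** By Proposition 2, non-attainability can be confirmed by deciding the $m$-round game for $m=1,2,\dots$ in turn. Every recursively enumerable set is Diophantine (Matiyasevich, 1993), so Theorem 7 gives (a). If (b) failed, deciding the $m(\mathcal G)$-round game would decide attainability. For (c), apply Theorem 7 to a polynomial whose zeros encode proofs of a contradiction in ZFC. ■

## 6. Conclusions

For finite games with strictly feasible inequality constraints, no-regret learning is characterized by convexity when there is one constraint and by a one-switch condition when there are two. From three constraints on, it has no decidable characterization. Whenever it is possible, a strategy with rate $t^{-1/2}$ exists.

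Several questions remain open. First, Theorem 3 concerns $r^*$ itself. It does not describe the best attainable targets when $r^*$ is out of reach, and we have not determined the complexity of testing its condition. Second, our games with three constraints have large action sets and depend on exact ties. We do not know whether attainability is decidable when P2 has only a few actions, or for generic entries. Third, without strict feasibility $r^*$ may be discontinuous, and our proof of the one-switch criterion does not cover that case.
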